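# Reversibility and the Limits of Efficient Invariant Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin showed that the $k$-reversible languages can be inferred efficiently from positive samples. A converse is proved here. An inference method is *invariant* if its conclusions survive the substitution of nonempty strings for symbols. Every method that guesses the smallest language in a class closed under inverse nonerasing homomorphisms is invariant. *Efficient* means polynomial time and polynomially many characteristic examples, with bounds polynomial in the alphabet size as well. Target languages do not contain the empty string.

Consider a class of regular languages that contains the finite zero-reversible languages. An invariant method with finite acceptors as guesses infers the class efficiently if and only if, for some $k$, each of its languages becomes $k$-reversible when its first $k$ and last $k$ symbols are fixed and removed. If the method must also ignore end markers, the condition is exactly that the class consist of $k$-reversible languages for some $k$. For context-free classes containing the finite substitutable languages, the first theorem holds with grammars as guesses and $k,k$-substitutability in place of $k$-reversibility. There is a corresponding theorem for each dimension of binary multiple context-free grammars.

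**Categories and Subject Descriptors:** F.1.1 [Computation by Abstract Devices]: Models of Computation—*automata*; F.4.3 [Mathematical Logic and Formal Languages]: Formal Languages; I.2.6 [Artificial Intelligence]: Learning—*induction*

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Grammatical inference, reversible languages, substitutable languages, lower bounds

## 1. *Introduction*

Many of the best known algorithms for inferring languages from positive examples rest on one inference: if three of the strings $x_0y_0$, $x_0y_1$, $x_1y_0$, $x_1y_1$ are in the language, then so is the fourth. Angluin's algorithms for the $k$-reversible languages [2] apply this rule when the two parts are separated by a common string of length $k$. Clark and Eyraud [4] apply it to a substring and its context. Yoshinaka adds common separating strings [16] and passes to tuples of substrings [17]. This paper asks whether efficient inference could have been founded on some other rule.

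The question goes back to [2]. That paper seeks to understand what makes a class efficiently inferable, and closes by suggesting that algebraic properties of automata might characterize inferability. Identification in the limit [9] from positive data was characterized in [1], without regard to cost. Efficiency is commonly measured by running time and the size of characteristic samples [5]. Work descending from [2] has produced many sufficient conditions, among them those of Head, Kobayashi, and Yokomori [10], Fernau [7], Yoshinaka [18], and Kuriyama [13, 14]. There are also lower bounds for particular classes [5, 13, 14]. We know of no earlier result showing that reversibility or substitutability is necessary.

Some restriction on the method is unavoidable, since any single regular language can be added to the repertoire of an algorithm as a special case (Example 19). Our restriction is *invariance*: if a method concludes $w$ from the sample $S$, and $h$ substitutes nonempty strings for symbols, then it concludes $h(w)$ from $h(S)$. Rules with string variables behave in this way. So does any method that, like Angluin's, guesses the smallest language containing the sample in a class closed under inverse nonerasing homomorphisms. This closure property is a basic axiom in the algebraic classification of regular languages [6].

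Throughout, the alphabet is part of the input and targets do not contain the empty string. For a language $L$ write $L_{x,y}=\{w: xwy\in L\}$. The main results are the following.

1. Let $\mathcal C$ be a class of regular languages containing the finite zero-reversible languages. An invariant method infers $\mathcal C$ efficiently with finite acceptors if and only if there is a $k$ such that $L_{x,y}$ is $k$-reversible for all $L\in\mathcal C$ and all $x,y$ of length $k$ (Theorem 12).
2. If the method must also ignore end markers, the condition is that all of $\mathcal C$ be $k$-reversible for some $k$ (Theorem 17).
3. Let $\mathcal C$ be a class of context-free languages containing the finite substitutable languages. An invariant method infers $\mathcal C$ efficiently with context-free grammars if and only if the condition in item 1 holds with "$k,k$-substitutable" for "$k$-reversible." This is the first case of a theorem on multiple context-free grammars (Theorem 16).

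No closure property of $\mathcal C$ is assumed in these statements. For a single regular language, the condition in item 1 is a decidable property of the syntactic semigroup (Theorem 4). For deterministic acceptors there is also a characterization that does not assume invariance, but assumes instead that the method is monotone and the class is closed under inverse nonerasing homomorphisms (Theorem 18).

The new content is necessity. Suppose an invariant method needs only polynomially many examples for certain simple finite languages, and identifies one language that violates the three-of-four rule for arbitrarily long separating strings. We show that its guesses on small samples then encode arbitrary systems of binary constraints. The step from few examples to examples with few nonblank entries is in the spirit of the theory of algebras with few subpowers [3]. The size bound for grammars uses the standard exchange of subtrees, as in [8]. The sufficiency proofs adapt the algorithms of [2, 16, 17], and we claim no novelty for their constructions.

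Section 2 illustrates the argument. Section 3 gives definitions, and Section 4 introduces the language classes. Necessity is proved in Section 5 and sufficiency in Section 6. Section 7 treats end markers and deterministic acceptors. Section 8 shows that the hypotheses cannot be dropped, and Section 9 concludes.

## 2. *An Informal Example*

Let $K$ be the set of nonempty strings over $\{a,b\}$ with at most one $b$. It seems an easy language to infer. Suppose an invariant method identifies $K$, and also learns every product $A_1A_2\cdots A_n$ of disjoint alphabets from polynomially many examples.

Consider strings of $2d$ bits, each bit tagged with its position. Call such a string *legal* if positions $i$ and $d+i$ never both hold a 1. Give the method the legal strings with at most $e$ ones, where $e$ is a suitable constant. This sample has size polynomial in $d$.

The method cannot guess an illegal string. If positions $i$ and $d+i$ both hold a 1, map those two symbols to $b$ and all others to $a$. The sample is mapped into $K$, and the illegal string is not.

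On the other hand, the method must guess every legal string $w$. It learns a product of very large alphabets from comparatively few examples, so it concludes some string $z$ that agrees with each example in at most $e$ places. Map the symbols of $z$ to those of $w$, and every other symbol to a 0. Then the examples are mapped into our sample, and $z$ is mapped to $w$.

So the guess tests two subsets of $\{1,\dots,d\}$ for disjointness, which requires $2^d$ states even nondeterministically. Section 5 supplies the details omitted here, and shows that any violation of the three-of-four rule with long enough separating strings can play the role of $K$.

## 3. *Basic Definitions and Notation*

Symbols are drawn from a countably infinite supply, and each language uses finitely many of them. The empty string is $\lambda$. Target languages do not contain $\lambda$, although auxiliary languages such as $L_{x,y}$ and $T_L(x)=\{w:xw\in L\}$ may. A *sample* $S$ is a finite set of nonempty strings, and $\|S\|$ is one more than the sum of their lengths. A homomorphism is *nonerasing* if it maps each symbol to a nonempty string. Symbols not mentioned in the definition of a homomorphism are left fixed.

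An *acceptor* is a finite automaton, nondeterministic unless otherwise stated. Its size is the number of its states and transitions.

A *$p$-grammar* has nonterminals of dimensions between 1 and $p$. A nonterminal of dimension $j$ derives $j$-tuples of nonempty strings, and some nonterminals of dimension 1 are start symbols. The rules have the forms

$$A\to a,\qquad A\to f(B),\qquad A\to f(B,B'),$$

where $a$ is a symbol. The operation $f$ forms each component of its value by concatenating one or more components of its arguments. It uses every such component exactly once, and keeps the components of each argument in their left-to-right order. The size of the grammar is the number of rules. These are binary multiple context-free grammars [15] in a normal form. Apart from $\lambda$, every acceptor and every context-free grammar has an equivalent 1-grammar of polynomial size.

A *method* $G$ assigns to each sample $S$ a description, called its *guess*. We write $G(S)$ for the set of strings described. The method is *invariant* if

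$$h(G(S))\subseteq G(h(S))$$

for every sample $S$ and every nonerasing homomorphism $h$. It is *monotone* if $S\subseteq S'$ implies $G(S)\subseteq G(S')$; this is strong monotonicity in the sense of [12].

A sample $T\subseteq L$ is *characteristic* for $L$ if $G(S)=L$ for all samples $S$ with $T\subseteq S\subseteq L$. If such a sample exists, $G$ *identifies* $L$. We say that $L$ is *safe* for $G$ if there is a sample $T\subseteq L$ such that $G(S)\subseteq L$ whenever $T\subseteq S\subseteq L$. Every identified language is safe.

Fix a kind of description. The method $G$ *infers $\mathcal C$ efficiently* with descriptions of that kind if

- it computes such a description in time polynomial in $\|S\|$, and
- there is a polynomial $\pi$ such that each $L\in\mathcal C$ having a description of size $n$ has a characteristic sample of at most $\pi(n)$ strings.

The polynomials do not depend on the alphabet. As in [4], we count the strings of a characteristic sample and not their lengths.

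A class is *closed under inverse nonerasing homomorphisms* if, together with $L$, it contains $\{w\in U^*:h(w)\in L\}$ for every finite alphabet $U$ and every nonerasing $h$.

*Remark* 1. Suppose that $G(S)$ is always the smallest language containing $S$ in a class with this closure property. Then $G$ is monotone. It is also invariant. For if $U$ contains the symbols of $S$, then $\{w\in U^*:h(w)\in G(h(S))\}$ is a member of the class containing $S$, and so it contains $G(S)$.

We use three results of [2], in which $\lambda$ is allowed.

**(A1)** (Theorems 7 and 14.) A regular language is $k$-reversible if and only if, whenever $|s|=k$ and it contains $x_0sy_0$, $x_0sy_1$, and $x_1sy_0$, it contains $x_1sy_1$.

**(A2)** (Theorems 26, 28, 31, and 33.) For each $k$, a deterministic acceptor for the smallest $k$-reversible language containing a finite set $S$ is computable in polynomial time. We denote this language by $\mathrm{RI}_k(S)$.

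**(A3)** (The proofs of Theorems 9 and 16.) If $L\subseteq U^*$ is $k$-reversible and its canonical acceptor has $n$ states, then $L=\mathrm{RI}_k(T)$ for a set $T$ of at most $(n+1)(|U|+1)^{k+1}$ strings.

## 4. *Rectangular Languages*

### 4.1. Patterns

Let $r\ge2$ and $k\ge1$. A *pattern of order $r$ with margin $k$* consists of *margins* $s_0,\dots,s_r$, which are strings of length at least $k$, and $r$ *slots*. Slot $i$ has two fillings $x_i^0$ and $x_i^1$, which may be empty. The pattern determines four strings

$$w_{\alpha\beta}=s_0\,x_1^{\alpha}\,s_1\,x_2^{\beta}\,s_2\,x_3^{\alpha}\,s_3\cdots s_r\qquad(\alpha,\beta\in\{0,1\}),$$

where $\alpha$ selects the fillings of the odd slots and $\beta$ those of the even slots. The pattern is a *violation* for $L$ if $w_{00},w_{01},w_{10}\in L$ and $w_{11}\notin L$. The language $L$ is *$(r,k)$-rectangular* if it has no violation of order $r$ with margin $k$.

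*Remark* 2. Surplus symbols of a margin can be moved into an adjacent slot, so margins of length exactly $k$ suffice. By (A1), a regular language $L$ is therefore $(2,k)$-rectangular if and only if $L_{x,y}$ is $k$-reversible for all $x,y$ of length $k$. Likewise, $L$ is $(3,k)$-rectangular if and only if each such $L_{x,y}$ is $k,k$-substitutable, since the definition in [16] is precisely the condition of order 3 without the two outer margins.

A nonerasing homomorphism maps a pattern with margin $k$ to a pattern with margin $k$. Hence the $(r,k)$-rectangular languages are closed under inverse nonerasing homomorphisms, and for the same reason so are the $k$-reversible languages.

*Example* 3. The language $ba^*c+d(aa)^*c$ is not reversible [2, Example 15], but it is $(2,1)$-rectangular. The language $K$ of Section 2 is not $(2,k)$-rectangular for any $k$: take all margins to be $a^k$, with $x_i^0=\lambda$ and $x_i^1=b$. Exchanging the two fillings shows the same for the language of strings containing at least one $b$.

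**THEOREM 4.** *Let $L\subseteq U^+$ be regular, let $\eta:U^+\to M$ be the homomorphism onto its syntactic semigroup, and let $P=\eta(L)$. Let $M^1$ be $M$ with an identity adjoined. Then $L$ is $(2,k)$-rectangular for some $k$ if and only if the following holds. For all idempotents $e_0,e_1,e_2\in M$ and all $a,b,x_0,x_1,y_0,y_1\in M^1$, if*

$$a\,e_0\,x_\alpha\,e_1\,y_\beta\,e_2\,b\in P$$

*for $\alpha\beta=00,01,10$, then this also holds for $\alpha\beta=11$.*

PROOF. An idempotent is the image of arbitrarily long strings. So a failure of the condition gives violations with arbitrarily large margins.

Conversely, a string of length greater than $|M|$ has two nonempty prefixes $u$ and $uv$ with $v\ne\lambda$ and $\eta(u)=\eta(uv)$. Its image is unchanged when $v$ is replaced by a power with idempotent image. The image therefore has the form $a'e'b'$ with $e'$ idempotent and $a',b'\in M^1$. Apply this to the three margins of a violation with margin $|M|+1$. The result is a failure of the condition. □

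### 4.2. Templates

The necessity proof uses a family of finite languages with small descriptions. Fix $r\ge2$ and $d\ge1$, and take $2d$ *variables* $X_1,\dots,X_d,Y_1,\dots,Y_d$. Divide the *positions* $1,\dots,rd$ into $r$ consecutive *zones* of length $d$. Each odd zone carries the $X$ variables, one at each position, and each even zone carries the $Y$ variables. The indices increase along the first two zones and decrease along the others. Let $\mathrm{var}(t)$ be the variable at position $t$.

For a finite nonempty set $V$ of values, take distinct symbols $\langle t,v\rangle$ for all positions $t$ and all $v\in V$. An assignment $\sigma$ of values to the variables gives the string $\mathrm{str}(\sigma)$ of length $rd$ whose $t$th symbol is $\langle t,\sigma(\mathrm{var}(t))\rangle$. Let $Z(d,V)$ be the set of these strings. A *template of order $r$* is any language $Z(d,V)\cup E$, where $E$ is a finite set of further symbols, regarded as strings of length one.

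Recall that $L$ is *substitutable* [4] if, for nonempty $u$ and $v$, whenever $xuz$, $xvz$, and $x'uz'$ are in $L$, so is $x'vz'$.

**LEMMA 5.**

1. *A template of order 2 is zero-reversible and has a deterministic acceptor of size $O(d|V|+|E|)$.*
2. *For fixed $p$, a template of order $2p+1$ has a $p$-grammar of size $O(d|V|+|E|)$.*
3. *Every template is substitutable, and is $(r',1)$-rectangular for all $r'\ge2$.*

PROOF. For part 1, take a chain of $2d+1$ states with parallel transitions, and let the symbols of $E$ lead from the first state to the last. There is one final state, and each symbol labels only one transition.

For part 2, first generate the $p$-tuple of even zones. Treat $Y_d,\dots,Y_1$ in turn, adding a symbol at the left of the first component and at the right of each other component. Then treat $X_d,\dots,X_1$ in turn, adding a symbol at the left of the first component and at the right of every component. Finally concatenate the components. The symbols for one variable are added one at a time, while the nonterminal remembers its value.

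For part 3, suppose that $xuz$, $xvz$, and $x'uz'$ are in the template. If one of the first two is in $E$, then $x=z=\lambda$. Then also $x'=z'=\lambda$, because no member of the template is a proper substring of another. Otherwise $u$ and $v$ occupy the same positions, and they agree on every variable that also occurs outside those positions. So $x'vz'\in Z(d,V)$.

Now take a pattern with margin 1 whose first three strings are in the template. They lie in $Z(d,V)$, and the margins force each slot to occupy the same positions in all three. A variable that occurs in a margin, or in both an odd and an even slot, has the same value in all three strings. Any other variable occurs only in odd slots or only in even slots. Thus $w_{11}$ gives each variable a single value. □

Let $e$ be a positive integer. A method has *data exponent $e$ for order $r$* if there is an integer $\gamma$ such that every template of order $r$ with $|V|,|E|\le m$ has a characteristic sample of at most $\gamma(dm)^e$ strings. By Lemma 5, a method that efficiently infers the templates of order 2 with acceptors, or those of order $2p+1$ with $p$-grammars, has a data exponent for that order.

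## 5. *The Necessity of Rectangularity*

### 5.1. Encoding Constraints in a Guess

A *constraint system* $\Phi$ consists of the $2d$ variables, a finite nonempty set $Q$ of values, and a set of *forbidden pairs*. Each forbidden pair has the form "$X_i=a$ and $Y_j=b$," with $a,b\in Q$.

Adjoin a *blank* value $\bot$, and let $Q_\bot=Q\cup\{\bot\}$. An assignment into $Q_\bot$ is *legal* if it contains no forbidden pair. Its *weight* is the number of nonblank variables. A *solution* is a legal assignment without blanks. Let $\mathrm{Sol}(\Phi)$ be the set of strings of solutions, for the order $r$ under consideration. The symbols $\langle t,a\rangle$ with $a\in Q$ are called *proper*.

Fix an invariant method $G$ with data exponent $e$ for order $r$, and with constant $\gamma$. Fix also a nonempty language $K$ that is safe for $G$, and a nonempty sample $T_K$ witnessing this. Define

$$S(\Phi)=\{\mathrm{str}(\sigma):\sigma\text{ is legal and has weight at most }e\}\ \cup\ E_0,$$

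where $E_0$ consists of $\max\{|T_K|,\gamma(d|Q_\bot|)^e\}$ new symbols. There are at most $(2d|Q|+1)^e$ assignments of weight at most $e$. Therefore

$$\|S(\Phi)\|=O(d^{e+1}|Q|^e),\tag{1}$$

with a constant depending only on $r$, $e$, $\gamma$, and $T_K$.

**LEMMA 6.** *If $K$ is not $(r,2d)$-rectangular, then the strings of $G(S(\Phi))$ that consist of proper symbols are exactly those of $\mathrm{Sol}(\Phi)$.*

PROOF. Write $S=S(\Phi)$.

*Step 1. Every solution is guessed.* Let $\sigma$ be a solution. Choose $m\ge|S|$ so large that

$$\gamma(dm)^e\binom{2d}{e+1}<m^{e+1}.$$

Take a template $Z(d,V)\cup E$ with $|V|=m$ and $|E|=|S|$. Let $T$ be the union of $E$ and a characteristic sample for this template having at most $\gamma(dm)^e$ strings. Then $G(T)=Z(d,V)\cup E$.

A uniformly random assignment into $V$ agrees with a given assignment on more than $e$ variables with probability at most $\binom{2d}{e+1}m^{-(e+1)}$. By the choice of $m$, some assignment $\tau$ agrees on at most $e$ variables with every $\rho$ such that $\mathrm{str}(\rho)\in T$. Define $h$ to map $E$ onto $S$, and put

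$$h(\langle t,v\rangle)=\begin{cases}\langle t,\sigma(\mathrm{var}(t))\rangle&\text{if }v=\tau(\mathrm{var}(t)),\\ \langle t,\bot\rangle&\text{otherwise.}\end{cases}$$

If $\mathrm{str}(\rho)\in T$, its image is the string of an assignment obtained from $\sigma$ by blanking all but at most $e$ variables. That assignment is legal, so the image is in $S$. Hence $h(T)=S$, and by invariance

$$\mathrm{str}(\sigma)=h(\mathrm{str}(\tau))\in h(G(T))\subseteq G(S).$$

*Step 2. A guessed string of proper symbols is the string of an assignment.* Let $w\in G(S)$ consist of proper symbols. The template $Z(d,Q_\bot)$ has a nonempty characteristic sample $T'$ with $|T'|\le|E_0|$. Let $h'$ map $E_0$ onto $T'$ and fix all other symbols. Then $T'\subseteq h'(S)\subseteq Z(d,Q_\bot)$, so

$$w=h'(w)\in G(h'(S))=Z(d,Q_\bot).$$

Thus $w=\mathrm{str}(\sigma)$ for an assignment $\sigma$ without blanks.

*Step 3. This assignment is legal.* Consider a forbidden pair "$X_i=a$ and $Y_j=b$." Take a violation for $K$ of order $r$ with margin $2d$. Let $t_1<\dots<t_r$ be the positions carrying $X_i$ or $Y_j$. Then $t_l$ lies in zone $l$, and it carries $X_i$ exactly when $l$ is odd. Put $t_0=1$ and $t_{r+1}=rd$.

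For $0\le l\le r$, the interval from $t_l$ to $t_{l+1}$ contains at most $2d$ positions. Cut the margin $s_l$ into that many nonempty pieces, and give the pieces to those positions in order. Each of $t_1,\dots,t_r$ receives two pieces, and every other position receives one.

Define a nonerasing homomorphism $g$ as follows. If $t$ has one piece, $g(\langle t,v\rangle)$ is that piece. If $t=t_l$, then $g(\langle t,v\rangle)$ consists of its two pieces with a filling of slot $l$ between them. The filling is $x_l^1$ if $l$ is odd and $v=a$, or if $l$ is even and $v=b$. Otherwise it is $x_l^0$. Finally, let $g$ map $E_0$ onto $T_K$.

For every assignment $\rho$ into $Q_\bot$ we have $g(\mathrm{str}(\rho))=w_{\alpha\beta}$, where $\alpha=1$ exactly when $\rho(X_i)=a$, and $\beta=1$ exactly when $\rho(Y_j)=b$. Consequently

$$g(\mathrm{str}(\rho))\in K\iff\rho\text{ does not contain this forbidden pair}.\tag{2}$$

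It follows that $T_K\subseteq g(S)\subseteq K$. By invariance and safety, $g(w)\in G(g(S))\subseteq K$. By (2), $\sigma$ does not contain the pair. The pair was arbitrary, so $\sigma$ is a solution. □

*Remark* 7. Suppose that $r=2$ and that every forbidden pair involves $Y_d$. Then $t_2=2d$, and this position receives a nonempty piece of $s_1$. So the construction of $g$, statement (2), and Lemma 6 remain valid for a violation with $|s_0|,|s_1|\ge2d$ and $s_2=\lambda$.

### 5.2. The Size of the Guess

Let $\mu$ and $q$ be positive integers, and put $n=2r\mu^2$ and $d=n^2$. Identify the indices $1,\dots,d$ with the cells of an $n\times n$ grid. The system $\Phi_{\mu,q}$ has values $Q=\{1,\dots,q\}^2$. If cells $i$ and $j$ lie in the same row, it requires $X_i$ and $Y_j$ to have equal first coordinates. If they lie in the same column, it requires equal second coordinates. Both requirements apply when $i=j$.

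A solution thus chooses a number for each row and each column, and gives to both $X_i$ and $Y_i$ the numbers of the row and column of $i$. There are $q^{2n}$ solutions.

**LEMMA 8.** *For any $p$, every $p$-grammar for $\mathrm{Sol}(\Phi_{\mu,q})$ has size at least $q^\mu$.*

PROOF. Fix a derivation tree for each string of the language. Starting at the root, move repeatedly to a child whose yield has the most symbols, and stop at the first node whose yield has fewer than $n$ symbols. This yield has at least $n/2$ symbols. Label the string with the nonterminal at that node.

Suppose $w$ and $w'$ have the same label. Let $I$ be the set of positions named by the symbols in the chosen yield for $w$. Replacing the chosen subtree for $w$ by that for $w'$ gives a string $w''$ of the language. Every string of the language has exactly one symbol for each position. So $w''$ agrees with $w'$ on $I$ and with $w$ elsewhere.

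Since $|I|<n$, each row and each column has a cell whose position in the first zone lies outside $I$. Therefore $w''=w$, and so $w'$ agrees with $w$ on $I$.

Each cell accounts for $r$ positions, so $I$ involves at least $n/(2r)=\mu^2$ cells. These cells meet at least $\mu$ rows or at least $\mu$ columns. Thus at most $q^{2n-\mu}$ strings have the same label as $w$. There are consequently at least $q^\mu$ labels, and each is the left side of a rule. □

**THEOREM 9.** *Let $G$ be an invariant method with data exponent $e$ for order $r$, whose guesses are $p$-grammars for some $p$.*

1. *If the guesses have size $O(\|S\|^c)$, with $c$ a positive integer, then every language safe for $G$ is $(r,k)$-rectangular for $k=8r^2(2ec+1)^4$.*
2. *If some language safe for $G$ is not $(r,k)$-rectangular for any $k$, then there are arbitrarily large samples $S$ on which the guess has size at least $2^{\|S\|^{1/(4e+5)}}$.*

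PROOF. Let $K$ be safe and not $(r,2d)$-rectangular, where $d=4r^2\mu^4$. From the guess on $S(\Phi_{\mu,q})$, delete each rule $A\to a$ in which $a$ is not proper. By Lemma 6, the remaining grammar generates $\mathrm{Sol}(\Phi_{\mu,q})$. By Lemma 8, the guess has size at least $q^\mu$.

For part 1, take $\mu=2ec+1$, so that $2d=k$, and let $q$ grow. By (1) the guess has size $O(q^{2ec})$, a contradiction. For part 2, take $q=2$ and let $\mu$ grow. By (1) the sample has size $O(\mu^{4e+4})$, while the guess has size at least $2^\mu$. □

Theorem 9 makes no assumption about running time, or even about computability.

### 5.3. Other Kinds of Description

More compact descriptions can avoid the size bound, but then a simple question about the guess becomes hard.

**THEOREM 10.** *Let $G$ be an invariant method with a data exponent for order $r$, and with guesses of any kind. Suppose some language safe for $G$ is not $(r,k)$-rectangular for any $k$. Then it is NP-hard to decide, given a sample $S$ and a finite alphabet $B$, whether $G(S)$ contains a string over $B$.*

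PROOF. Given a graph on the vertices $1,\dots,d$, let $Q=\{1,2,3\}$. Forbid $X_i\ne Y_i$ for each vertex $i$, and forbid $X_i=Y_j$ for each edge $\{i,j\}$. The solutions correspond to the proper 3-colorings. The sample $S(\Phi)$ can be written down in time polynomial in $d$. By Lemma 6, $G(S(\Phi))$ contains a string of proper symbols if and only if the graph is 3-colorable. □

So unless P = NP, such a method cannot run in polynomial time and use descriptions for which this question is decidable in polynomial time.

## 6. *The Inference Algorithms*

### 6.1. Regular Languages

Fix $k\ge1$. The algorithm sorts the sample by its first and last $k$ symbols, and applies Angluin's algorithm to each part. Its guess is

$$G_k(S)=\{w\in S:|w|<2k\}\ \cup\bigcup_{|x|=|y|=k}x\,\mathrm{RI}_k(S_{x,y})\,y,$$

where only nonempty sets $S_{x,y}$ are used.

**LEMMA 11.** *The method $G_k$ is invariant, and it infers the $(2,k)$-rectangular regular languages efficiently with acceptors.*

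PROOF. By (A2), an acceptor for $G_k(S)$ is computable in polynomial time. By Remark 2, $G_k(S)$ is the smallest $(2,k)$-rectangular regular language containing $S$. So Remark 1 gives invariance.

Let $L\subseteq U^+$ be $(2,k)$-rectangular with an acceptor of size $n$. We may assume $|U|\le n$. Changing the initial and final states gives an acceptor for $L_{x,y}$. Suppose two strings end in the same $k$ symbols and lead to a common state from which a final state is reachable. By (A1), they have the same left quotient in $L_{x,y}$. Hence the canonical acceptor for $L_{x,y}$ has at most $n|U|^k+(|U|+1)^k$ states.

By (A3), $L_{x,y}=\mathrm{RI}_k(T^{x,y})$ for a set $T^{x,y}$ of polynomially many strings. The sets $xT^{x,y}y$, together with the strings of $L$ shorter than $2k$, form a characteristic sample. □

**THEOREM 12.** *Let $\mathcal C$ be a class of regular languages that contains the templates of order 2, as it does if it contains the finite zero-reversible languages. Then some invariant method infers $\mathcal C$ efficiently with acceptors if and only if there is a $k$ such that every language in $\mathcal C$ is $(2,k)$-rectangular.*

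PROOF. Sufficiency is Lemma 11. For necessity, the method has a data exponent for order 2, and its guesses convert to 1-grammars of polynomial size. Every language in $\mathcal C$ is safe, so part 1 of Theorem 9 applies. □

**COROLLARY 13.** *Let $L$ be a regular language of nonempty strings. Some invariant method efficiently infers, with acceptors, the zero-reversible languages together with $L$ if and only if $L$ satisfies the condition of Theorem 4. If $L$ is the set of nonempty strings accepted by a minimal permutation acceptor, this happens if and only if that acceptor has at most one final state.*

PROOF. Zero-reversible languages are $(2,k)$-rectangular for every $k$, so the first statement follows from Theorems 4 and 12.

For the second, the syntactic semigroup is a group, whose only idempotent is the identity. The condition of Theorem 4 then reduces to (A1) with $k=0$ for the language of the acceptor. By [2, Lemma 6], a regular language is zero-reversible exactly when its canonical acceptor is. For a permutation acceptor this means having at most one final state. □

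### 6.2. Context-Free and Multiple Context-Free Languages

Fix $p,k\ge1$, and put $r=2p+1$ and $\ell=(r+1)k$. Two strings are *similar* if they are equal, or if both have length at least $2\ell$ and they share their first $\ell$ and their last $\ell$ symbols. Similarity is a congruence, and it is preserved by nonerasing homomorphisms. Tuples are compared componentwise.

A *context* for $j$-tuples is a sequence $C=(c_0,\dots,c_j)$ of strings. We write $C[u]=c_0u_1c_1\cdots u_jc_j$.

**LEMMA 14.** *Let $L$ be $(r,k)$-rectangular, and let $M$ be the intersection of $L$ with one similarity class. Let $u$ and $v$ be similar $j$-tuples, with $j\le p$. If $C[u]$, $C[v]$, and $C'[u]$ are in $M$, then so is $C'[v]$.*

PROOF. Absorb into the contexts every component on which $u$ and $v$ agree. If no component remains, there is nothing to prove. So assume that $u_i=s_iy_iz_i$ and $v_i=s_iy_i'z_i$ for $1\le i\le j$, with $|s_i|=|z_i|=\ell$. The four strings then have $2j+1$ alternating slots, separated by the strings $s_i$ and $z_i$. We must supply the outer margins.

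Write $s_1=s's''$ with $|s'|=rk$ and $|s''|=k$. Since $C[u]$ and $C'[u]$ are similar, $c_0s'$ and $c_0's'$ begin with the same $rk$ symbols. Take those symbols as the initial margin, the two remainders as the fillings of the first slot, and $s''$ as the next margin. Do the same at the right end, using $z_j$.

The final margin has length $rk$. Cut it into $r-2j$ margins of length at least $k$, separated by empty slots. We now have a pattern of order $r$ with margin $k$, so $C'[v]\in L$. This string is similar to $C'[u]$, and hence lies in $M$. □

The following algorithm is Yoshinaka's construction [16, 17], with similarity as a finite typing in the manner of [13, 14, 18].

**Algorithm $G_{p,k}$.** Divide the sample into similarity classes. For each class $S'$, form a grammar as follows, and output the disjoint union of these grammars.

There is a nonterminal $[u]$ for each tuple $u$ of at most $p$ nonempty strings such that $C[u]\in S'$ for some $C$. The start symbols are the $[w]$ with $w\in S'$. The rules are all those of the following forms whose nonterminals exist:

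- (i) $[a]\to a$, for a symbol $a$;
- (ii) $[f(u)]\to f([u])$ and $[f(u,v)]\to f([u],[v])$, for the operations $f$ allowed in $p$-grammars;
- (iii) $[u]\to[v]$, if $u$ and $v$ are similar and $C[u],C[v]\in S'$ for some $C$.

Rules (i) and (ii) allow $[u]$ to derive $u$, by splitting off one symbol at a time.

**LEMMA 15.** *The method $G_{p,k}$ is invariant. It efficiently infers, with $p$-grammars, the $(2p+1,k)$-rectangular languages that have $p$-grammars.*

PROOF. There are $O(\|S\|^{2p})$ nonterminals and a bounded number of operations, so the running time is polynomial.

A nonerasing homomorphism $h$ maps each similarity class of $S$ into one class of $h(S)$. Replacing each $[u]$ by $[h(u)]$ takes start symbols to start symbols, and takes rules (ii) and (iii) to rules of the same kinds. A rule $[a]\to a$ is replaced by a derivation of $h(a)$ from $[h(a)]$. This proves invariance.

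Let $L$ be $(r,k)$-rectangular and $S\subseteq L$. Consider a class $S'$, and let $M$ be the corresponding class of $L$. Write $u\equiv v$ if $C[u]\in M\iff C[v]\in M$ for every context $C$. The operations preserve $\equiv$, and Lemma 14 gives $u\equiv v$ for each rule (iii). By induction, $[u]$ derives only tuples equivalent to $u$. Therefore $G_{p,k}(S)\subseteq L$.

Now suppose that $L$ has a $p$-grammar of size $n$. Over its alphabet there are at most $(n+1)^{2\ell}$ similarity classes. Split each nonterminal according to the classes of the components it derives. This gives at most $n(n+1)^{4p\ell}$ rules. For each class, retain only the start symbols of that class and remove useless nonterminals. The result is a grammar for the corresponding part $M$ of $L$.

For each nonterminal $A$ of this grammar, choose a tuple $u_A$ that it derives. Choose also a context $C_A$ such that $C_A[u]\in M$ for every $u$ derived from $A$, taking the empty context if $A$ is a start symbol. Put $C_A[u_A]$ into $T$. For each rule $A\to f(B,B')$, put $C_A[f(u_B,u_{B'})]$ into $T$, and treat the other two forms of rule in the same way. Taken over all classes, $T$ has polynomially many strings.

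If $T\subseteq S\subseteq L$, the guess contains the rules

$$[u_A]\to[f(u_B,u_{B'})],\qquad[f(u_B,u_{B'})]\to f([u_B],[u_{B'}]),$$

which simulate $A\to f(B,B')$. The other rules are simulated likewise, and $[u_A]$ is a start symbol whenever $A$ is. So the guess generates all of $L$, and $T$ is characteristic. □

**THEOREM 16.** *Let $\mathcal C$ be a class of languages having $p$-grammars, and suppose that it contains the templates of order $2p+1$. Then some invariant method infers $\mathcal C$ efficiently with $p$-grammars if and only if there is a $k$ such that every language in $\mathcal C$ is $(2p+1,k)$-rectangular.*

*In particular, let $\mathcal C$ be a class of context-free languages containing the finite substitutable languages. Some invariant method infers $\mathcal C$ efficiently with context-free grammars if and only if there is a $k$ such that $L_{x,y}$ is $k,k$-substitutable for all $L\in\mathcal C$ and all $x,y$ of length $k$.*

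PROOF. Sufficiency is Lemma 15. Necessity follows from Lemma 5 and part 1 of Theorem 9. The second statement is the case $p=1$, by Remark 2 and part 3 of Lemma 5. □

## 7. *End Markers and Deterministic Acceptors*

The languages of Theorem 12 differ from the reversible ones only in being allowed to treat their ends specially. A method *ignores end markers* if

$$G(\#S)\subseteq\#G(S)\qquad\text{and}\qquad G(S\#)\subseteq G(S)\#$$

for every sample $S$ and every symbol $\#$ not occurring in $S$.

**THEOREM 17.** *Let $\mathcal C$ be a class of regular languages containing the templates of order 2. Then $\mathcal C$ is efficiently inferred with acceptors by an invariant method that ignores end markers if and only if there is a $k$ such that every language in $\mathcal C$ is $k$-reversible.*

PROOF. Suppose such a method is given. By Theorem 9, there is a $k$ such that every safe language is $(2,k)$-rectangular. If $K$ is safe and $\#$ is a new symbol, then $\#K$ and $K\#$ are safe. Repeating this, for each $K\in\mathcal C$ we find strings $x,y$ of length $k$ such that $xKy$ is safe. By Remark 2, $K=(xKy)_{x,y}$ is $k$-reversible.

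Conversely, we may assume $k\ge1$, and we use the method $\mathrm{RI}_k$. It is invariant by Remarks 1 and 2, and efficient by the argument of Lemma 11. It remains to check that $\#L$ and $L\#$ are $k$-reversible when $L$ is $k$-reversible and $\#$ is new.

Apply (A1) to $\#L$. If $s$ contains $\#$, then $x_0=x_1=\lambda$ and the conclusion is trivial. Otherwise both $x_0$ and $x_1$ begin with $\#$, which may be cancelled. The case of $L\#$ is symmetric. □

For deterministic guesses, only the beginning of a string may be treated specially. Here invariance of the method can be exchanged for monotonicity and a closure property of the class.

**THEOREM 18.** *Let $\mathcal C$ be a class of regular languages containing the templates of order 2. The following are equivalent.*

1. *Some invariant method infers $\mathcal C$ efficiently with deterministic acceptors.*
2. *Some monotone method efficiently infers, with deterministic acceptors, a class of regular languages that contains $\mathcal C$ and is closed under inverse nonerasing homomorphisms.*
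3. *There is a $k$ such that $T_L(x)$ is $k$-reversible for all $L\in\mathcal C$ and all $x$ of length $k$.*

PROOF. The property in condition 3 says that there is no violation of order 2 with $|s_0|,|s_1|\ge k$ and $s_2=\lambda$. The regular languages with this property are closed under inverse nonerasing homomorphisms.

The smallest of them containing $S$ consists of the strings of $S$ shorter than $k$ and the sets $x\,\mathrm{RI}_k(T_S(x))$ with $|x|=k$. Attaching the acceptors from (A2) to a prefix tree of depth $k$ gives a deterministic acceptor for it. Characteristic samples are obtained as in Lemma 11. By Remark 1, condition 3 implies conditions 1 and 2.

Now assume condition 1 or 2. Take positive integers $c$ and $e$ such that guesses have size $O(\|S\|^c)$, and such that targets of size $n$ have characteristic samples of $O(n^e)$ strings. Put $d=(e+1)c+1$, and suppose that $K\in\mathcal C$ fails condition 3 for $k=2d$.

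Let $Q$ be the union of disjoint sets $Q_1,\dots,Q_d$, each of size $q$. Let $\Phi$ forbid "$X_i=b$ and $Y_d=b$" for each $i$ and each $b\in Q_i$. Fix the values of $Y_1,\dots,Y_{d-1}$, and choose $X_i\in Q_i$ for each $i$. The resulting prefix of length $2d-1$ is completed to a solution exactly by those values of $Y_d$ that were not chosen for any $X_i$. So every deterministic acceptor for $\mathrm{Sol}(\Phi)$ has at least $q^d$ states. We obtain a contradiction by letting $q$ grow.

Under condition 1, Remark 7 and (1) give a sample of size $O(q^e)$ whose guess accepts $\mathrm{Sol}(\Phi)$ once the transitions on symbols that are not proper are deleted. Hence $q^d=O(q^{ec})$, which is false.

Under condition 2, fix $b\in Q$. The solutions with $Y_d=b$ form a product of $2d$ disjoint nonempty alphabets. This product is the inverse image of a one-string template, so it belongs to the inferred class. It has a deterministic acceptor of size $O(q)$. Let $S$ be the union, over all $b$, of characteristic samples of $O(q^e)$ strings for these products. Then $\|S\|=O(q^{e+1})$, and monotonicity gives $\mathrm{Sol}(\Phi)\subseteq G(S)$.

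A monotone method that identifies a language $M$ satisfies $G(S)\subseteq M$ for every sample $S\subseteq M$. Apply this to $Z(d,Q)$, and to the inverse images of $K$ under the homomorphisms $g$ of Remark 7, restricted to the proper symbols. By (2), the intersection of these languages is $\mathrm{Sol}(\Phi)$. Thus $G(S)=\mathrm{Sol}(\Phi)$, and $q^d=O(q^{(e+1)c})$, which is again false. □

## 8. *Some Comparisons*

Angluin [2, Section 8] observes that her methods do not apply to an example of Itoga. This is a transducer that emits 1 on having seen each of $a,b,c$ since the start or since it last emitted 1. The language of inputs whose last output is 1 has a violation for every $k$: take margins $a^k,a^k,a^kc$, with $x_i^0=b$ and $x_i^1=\lambda$. By Theorem 12, no invariant method efficiently infers this language with acceptors along with the zero-reversible languages.

Each of the following methods escapes Theorem 12 by giving up one of its hypotheses.

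*Example* 19 (invariance). Let $K$ be any regular language that is not $(2,1)$-rectangular, and fix a violation. Guess $K$ if $\{w_{00},w_{01},w_{10}\}\subseteq S\subseteq K$, and guess $\mathrm{RI}_0(S)$ otherwise. A zero-reversible language that contains those three strings also contains $w_{11}$, which we add to its characteristic sample. So this method efficiently infers $K$ together with all zero-reversible languages.

*Example* 20 (the number of examples). The method $G(S)=S$ is invariant, has small guesses, and identifies every finite language. No single $k$ makes all finite languages $(2,k)$-rectangular.

*Example* 21 (the kind of description). Guess the nonempty strings of $\mathrm{RI}_0(S)$ all of whose subsequences of length at most two are subsequences of strings in $S$. This combines two familiar methods [2, 11]. It is invariant, and the guess is an intersection of polynomially many small acceptors. Adding one witness for each short subsequence to the samples of (A3) shows that polynomially many examples suffice for the zero-reversible languages. The method also identifies the language $K$ of Section 2, with characteristic sample $\{a,b,aa,ab,ba\}$. Theorems 9 and 10 show the price of using these guesses.

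*Example* 22 (dependence on the alphabet). Require (A1), with $k=0$, only when $x_0$ and $x_1$ contain the same set of symbols. This defines one of Fernau's function distinguishable classes [7]. Over each fixed alphabet, the smallest member containing a sample is computable in polynomial time, and characteristic samples have polynomial size. The method is invariant by Remark 1. The class contains the zero-reversible languages and the language of strings with at least one $b$. By Example 3 and Theorem 12, its bounds cannot be made polynomial in the alphabet size.

*Example* 23 (the templates). Guess the union, over $w\in S$, of the sets $U_w^+$, where $U_w$ is the set of symbols of $w$. This method is invariant and runs in polynomial time. It identifies $\{a,b\}^+\cup\{a,c\}^+$, which is not $(2,k)$-rectangular for any $k$. It identifies no template.

## 9. *Conclusions*

For invariant methods that are efficient uniformly in the alphabet and can handle the templates, the three-of-four rule is necessary as well as sufficient. Once the sample is sorted by its first and last few symbols, Angluin's algorithm infers every class of regular languages that any such method infers with acceptors. Yoshinaka's construction has the same standing for grammars. For a regular language, inferability in this sense is a property of the syntactic semigroup, as [2] suggested it might be.

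Three questions remain open. Example 22 shows that a characterization over a fixed alphabet would have to include further classes. We do not know whether the monotone part of Theorem 18 has an analogue for nondeterministic acceptors or grammars. Finally, the bound on $k$ in Theorem 9 was chosen to keep the proof short, and we have not determined the best possible one.
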